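# Quantizing KV Caches for Adaptive Queries: A Universal Attack and the Optimal Bit-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-oblivious quantizers such as PolarQuant compress the key-value (KV) cache of a language model with the help of a random matrix. Their analyses assume that the inputs are independent of this matrix. Autoregressive generation violates the assumption, because each query is computed from earlier approximate attention outputs. We determine the worst-case cost of this feedback. Suppose that a key in the unit ball of $\mathbb R^d$ is stored in $B$ bits and is then read by $T$ adaptively chosen queries. We prove that the smallest achievable inner product error is

$$\Theta\left(2^{-B/d}\cdot\min\left\{1,\ \frac{T^{1/4}}{\sqrt{\min\{B,d\}}}\right\}\right)$$

for all $d$, $B$ and $T$. Above one bit per coordinate, adaptivity therefore costs $\frac14\log_2T\pm O(1)$ extra bits per coordinate. This holds up to $T=d^2$, at which point randomization has no advantage over a deterministic net. The lower bound comes from one efficient black-box attack. It applies to every encoder, with unlimited computation and secret randomness, provided that the decoder keeps no state between queries. A dithered quantizer with noisy answers matches it. We also derive nearly matching bounds for softmax attention, and show that robust sketches for Hamming distance with a small constant gap need linear size.

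## 1 Introduction

A Transformer that generates text stores a key and a value for every token it has processed. At long context lengths this KV cache takes up much of the available memory, so it is commonly kept at a few bits per coordinate. Each key is written once and read many times. Every read asks for its inner product with a new query.

A successful family of quantizers uses randomness in place of calibration data. QJL [32] stores the signs of a Gaussian projection. PolarQuant [14] rotates each vector at random and quantizes the angles of a recursive polar representation. RaBitQ [12], TurboQuant [31] and their successors [3, 21] combine a random rotation with other codebooks.

The authors of PolarQuant point out that a deterministic net has the same reconstruction error as their method, and has it in the worst case. For inner products, randomness gives a large gain. At $b$ bits per coordinate, a net guarantees a score error of order $2^{-b}$. A random error vector is nearly orthogonal to any fixed query, and this lowers the error to order $2^{-b}/\sqrt d$. That is optimal for non-adaptive queries [2].

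This gain requires the queries to be independent of the randomness. In PolarQuant, one matrix serves all tokens, heads and layers, and the vectors are analyzed as if they were fresh Gaussians. During generation, however, later queries depend on earlier quantization errors. The same happens when a user interacts repeatedly with a cached prompt or a vector database. We ask how much of the factor $\sqrt d$ any quantizer can keep.

On the algorithmic side, adding noise to the answers is a standard defense in adaptive data analysis [4, 10, 27, 30]. Differential privacy turns $\widetilde O(\sqrt T)$ independent copies of a sketch into one that withstands $T$ adaptive queries [17]. For distance estimation this gives $\widetilde O(\sqrt T/\varepsilon^2)$ space per point [7]. A sketch of size $\widetilde O(d/\varepsilon^2)$ supports an unbounded number of queries [6].

Known attacks on geometric sketches rely on their algebraic structure. Hardt and Woodruff [16] break linear sketches for the Euclidean norm, and [13] extends this to integer inputs. Attacks with a quadratic number of queries are known for linear norm sketches [1] and for linear or union-composable cardinality sketches [8]. A quantizer need not have any such structure, and its decoder sees the whole query. Lower bounds for arbitrary algorithms are known for a specially designed streaming problem [19]. For some natural problems no such bound exists: a short secret key makes Bloom filters robust against efficient adversaries [24]. To our knowledge, earlier work did not rule out a similar defense for inner products.

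### 1.1 Contributions

We determine the optimal error under adaptive queries, up to an absolute constant, for all dimensions, memory sizes and numbers of queries.

**A Universal Attack.** We give a random walk on queries that makes one query per step and uses only the error of the answer. A potential function forces the drift of this walk to be small against every decoder. Wherever the drift is small and the answers are accurate, the stored bits determine the key to high precision. An entropy estimate shows that the walk cannot have supplied this information itself. The result is Theorem 1.

**The Optimal Bit-Width.** Dithered rounding with noisy answers matches the lower bound (Theorem 2). It adds $\frac14\log_2T$ bits per coordinate, where independent copies would multiply the memory by $\sqrt T$. Decoders that dequantize and multiply need twice as many extra bits (Proposition 1). Below one bit per coordinate, the theorem shows that $\sqrt T/\varepsilon^2$ is the right amount of space.

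**Attention and Robust Hashing.** The bounds extend to softmax attention, even if the whole cache is compressed jointly (Theorem 3). They also rule out short robust hashes for gap Hamming distance, under any cryptographic assumption (Corollary 1).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\gamma=\mathcal N(0,I_d)$ for the standard Gaussian measure. The letter $Z$ denotes a fresh sample from $\gamma$. Relative entropy $\mathrm{KL}$ is measured in nats, and a random variable in its argument stands for its law. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Sketches and Adaptive Queries

**Definition 1 (Sketch).** A $B$-bit sketch of keys $x_1,\dots,x_n\in\mathbb B$ has a secret random seed $\rho$, independent of the keys, and stores a code

$$M=\mathrm{Enc}(x_1,\dots,x_n,\rho)\in\{0,1\}^B.$$

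It answers a query $(i,q)\in[n]\times\mathbb B$ with the real number $\mathrm{Dec}(M,\rho,i,q,\omega)$, where $\omega$ is fresh randomness. Both maps are arbitrary measurable functions.

An adversary knows the keys but not the seed, and chooses each query after seeing the previous answers. The sketch is *$(\varepsilon,T,p)$-accurate* if, for all keys, all adversaries and every $t\le T$, the answer $a_t$ to the $t$-th query $(i_t,q_t)$ satisfies

$$\Pr\big[\,|a_t-\langle q_t,x_{i_t}\rangle|>\varepsilon\,\big]\le p .$$

Let $\varepsilon^*(d,B,T)$ be the infimum of the $\varepsilon$ for which there is an $(\varepsilon,T,1/100)$-accurate $B$-bit sketch of one key.

Like the preconditioning matrix in [14], the seed is not counted as memory. The decoder is *stateless*: it keeps no record of earlier queries, not even their number. All the quantizers mentioned above have this property. The definition asks only that each answer separately be accurate with good probability, which makes the lower bound stronger.

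### 2.2 Gaussian Smoothing and Entropy

We use the following standard facts.

**Fact 1 (Hermite expansion [25, Ch. 11]).** Every $F\in L^2(\gamma)$ is an orthogonal sum of components $F_j$ of degree $j\ge0$. Its odd part $F_{\rm odd}(z)=(F(z)-F(-z))/2$ is the sum over odd $j$, and $\|F_1\|_{L^2}=\|\mathbb E[ZF(Z)]\|$. The operator $U_\theta F(z)=\mathbb E F(\theta z+\sqrt{1-\theta^2}Z)$ multiplies $F_j$ by $\theta^j$.

**Fact 2 (Talagrand [29]).** Every random vector $\xi\in\mathbb R^d$ can be coupled with $\zeta\sim\gamma$ so that $\mathbb E\|\xi-\zeta\|^2\le2\,\mathrm{KL}(\xi\,\|\,\gamma)$.

A density $e^{-V}$ is *$\sigma$-strongly log-concave* if $\nabla^2V\succeq\sigma^{-2}I$.

**Fact 3 (Brascamp–Lieb [9]).** A $\sigma$-strongly log-concave vector has covariance at most $\sigma^2I$. Applying this to its exponential tilts shows that each centered one-dimensional marginal is sub-Gaussian with variance proxy $\sigma^2$.

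**Fact 4 (Martingale moments [26]).** For martingale differences $D_t$ in a Euclidean space and $\lambda\ge2$,

$$\Big\|\sum_tD_t\Big\|_{L^\lambda}^2\le(\lambda-1)\sum_t\|D_t\|_{L^\lambda}^2 .$$

Our attack biases each of its Gaussian steps by up to one bit. The next lemma shows that the sum of $t$ such steps retains only $O(\sqrt t)$ of those $t$ bits, apart from what the means of the steps carry. The bound does not depend on the dimension.

**Lemma 1.** Let $\xi_0,\dots,\xi_{t-1}$ be an adapted sequence in $\mathbb R^d$, with $t\ge1$. Suppose that, conditionally on the past, $\xi_s$ has mean $m_s$ and relative entropy at most $1$ with respect to $\gamma$. Then

$$\mathrm{KL}\Big(t^{-1/2}\sum_{s<t}\xi_s\ \Big\|\ \gamma\Big)\le\frac12\,\mathbb E\sum_{s<t}\|m_s\|^2+6\sqrt t .$$

The proof is in Appendix A.

## 3 Quantization Under Adaptive Queries

Section 3.1 describes the attack, and Section 3.2 analyzes the distribution of its queries. Section 3.3 derives the memory lower bound. Section 3.4 gives the matching quantizer and the main theorem.

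### 3.1 The Attack

The attack uses at most $d^2$ queries, so we assume $T\le d^2$ when describing it. Fix an index $i$ and write $x=x_i$. It is convenient to work with vectors of norm about $\sqrt d$. Set

$$R=\sqrt{5d/p},\qquad\kappa=\varepsilon R .$$

For $\|y\|\le R$, let $A(y)$ be $R$ times the answer to the query $(i,y/R)$. For $\|y\|>R$, make a dummy query and set $A(y)=0$. The law of $A(y)$ depends only on $(M,\rho,i,y)$. Let $\psi(u)=\max\{-1,\min\{1,u\}\}$.

The attack maintains a point $\mu_t$, called the *anchor*, and queries a Gaussian perturbation of it. It then moves the anchor slightly. It tends to move toward the query if the answer was too large, and away from it if the answer was too small. The perturbations lose exactly as much variance as the moves add.

> **Algorithm 1 (Attack on key $x$)**
>
> 1. Set $h\gets1/(2T)$ and $\mu_0\gets0$.
> 2. For $t=0,\dots,T-1$:
>    - Set $v_t\gets1-th$, draw $Z_t\sim\gamma$, and set $y_t\gets\mu_t+\sqrt{v_t}\,Z_t$.
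>    - Query the sketch and set $u_t\gets\psi\big((A(y_t)-\langle y_t,x\rangle)/\kappa\big)$.
>    - Draw $s_t\in\{-1,1\}$ with $\Pr[s_t=1]=(1+u_t)/2$.
>    - Set $\mu_{t+1}\gets\mu_t+\sqrt h\,s_tZ_t$.

The step is a one-point gradient estimate, as in bandit optimization [11]. The shrinking variance is modeled on Föllmer's drift [22]. Correlating errors with random probes is also the mechanism of fingerprinting attacks [28] and of [1, 16].

### 3.2 Distribution of the Anchors

Write $\xi_t=s_tZ_t$, and let the *drift* $m_t$ be its conditional mean given the keys, the seed and the past. The following lemma holds whether or not the decoder is accurate.

**Lemma 2.** Fix the keys and the seed, and let $T\le d^2$. Then

- (a) $\mathbb E\sum_{t<T}\|m_t\|^2\le3\sqrt T$;
- (b) $\mathbb E\|y_t\|^2\le5d$ for every $t<T$;
- (c) $\mathrm{KL}\big(\mu_t\,\|\,\mathcal N(0,thI_d)\big)\le8\sqrt T$ for every $t<T$.

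*Proof.* Define

$$r(y)=\mathbb E_\omega\,\psi\big((A(y)-\langle y,x\rangle)/\kappa\big)\in[-1,1].$$

Since the decoder is stateless, this is the same function in every round. Condition on the past at time $t$, and put $F(z)=r(\mu_t+\sqrt{v_t}\,z)$. The density of $\xi_t$ with respect to $\gamma$ is

$$\frac{1+F(z)}2+\frac{1-F(-z)}2=1+F_{\rm odd}(z).\tag{1}$$

In particular,

$$m_t=\mathbb E\big[Z\,r(\mu_t+\sqrt{v_t}\,Z)\big].\tag{2}$$

Consider the potential $\Phi_t=\mathbb E_Z\,r(\mu_t+\sqrt{v_t}\,Z)\in[-1,1]$ for $0\le t\le T$. Put $\theta=\sqrt{h/v_t}\ge\sqrt h$. Since $v_{t+1}=v_t-h$, we have $\Phi_{t+1}=(U_\theta F)(\xi_t)$. By (1) and Fact 1,

$$\mathbb E[\Phi_{t+1}\mid\text{past}]=\langle1+F_{\rm odd},\,U_\theta F\rangle_{L^2}=\Phi_t+\sum_{j\text{ odd}}\theta^j\|F_j\|_{L^2}^2\ \ge\ \Phi_t+\sqrt h\,\|m_t\|^2 .$$

Every term of higher degree is nonnegative, so a nonlinear decoder cannot cancel the gain. Summing over $t$ gives $\mathbb E\sum_t\|m_t\|^2\le2/\sqrt h\le3\sqrt T$. This proves (a).

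For (b), write

$$\mu_t=\sqrt h\sum_{s<t}(\xi_s-m_s)+\sqrt h\sum_{s<t}m_s .$$

The first term is a martingale. As $\|\xi_s\|=\|Z_s\|$, its second moment is at most $thd\le d/2$. By Cauchy–Schwarz and (a), the second term has second moment at most $th\cdot3\sqrt T\le3d/2$. Thus $\mathbb E\|\mu_t\|^2\le4d$ and $\mathbb E\|y_t\|^2\le5d$.

For (c), the case $t=0$ is trivial. The density (1) is at most $2$, so its relative entropy is at most $\ln2$. Lemma 1 and (a) give the bound $\frac32\sqrt T+6\sqrt T$. ∎

### 3.3 The Memory Lower Bound

Lemma 2 says that the drift has size $O(T^{-1/4})$ at a typical anchor. We now show that few keys are compatible with both accurate answers and so small a drift. Set

$$\eta=p^{-1/2}\,T^{-1/4}.$$

**Definition 2 (Plausible key).** Fix a string $M$, a seed $\rho$, an index $i$, a point $\mu\in\mathbb R^d$ and a variance $v\in[1/2,1]$. Let $y=\mu+\sqrt v\,Z$. For a candidate $x\in\mathbb B$, put

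$$e_x=(A(y)-\langle y,x\rangle)/\kappa .$$

The candidate is *plausible* if

$$\Pr[\,|e_x|>1\,]\le\tfrac1{10}\qquad\text{and}\qquad\big\|\mathbb E[Z\,\psi(e_x)]\big\|\le\eta ,$$

where the randomness is over $Z$ and $\omega$ only.

The second condition says that $x$ nearly solves the estimating equation of Huber's robust regression [18]. The next proof uses the monotonicity of that equation.

**Lemma 3.** Let $T\le d^2$ and $p\le1/100$. For all $(M,\rho,i,\mu,v)$, the plausible keys occupy at most a fraction

$$\nu:=\Big(\frac{200\,\varepsilon\sqrt d}{p\,T^{1/4}}\Big)^d$$

of the volume of $\mathbb B$.

*Proof.* Let $x$ and $x'$ be plausible, and evaluate $e_x$ and $e_{x'}$ on the same $y$ and the same answer. Then

$$e_x-e_{x'}=\alpha+\langle Z,w\rangle,\qquad\alpha=\frac{\langle\mu,x'-x\rangle}\kappa,\qquad w=\frac{\sqrt v\,(x'-x)}\kappa .$$

With probability at least $4/5$, both errors lie in $[-1,1]$. Their difference has median $\alpha$, so $|\alpha|\le2$. We can therefore split the plausible set into at most $\lceil2/\eta\rceil$ pieces, such that $|\alpha|\le\eta$ for any two points of the same piece. The number of pieces is at most $2^d$, because $2/\eta\le\sqrt d/5$.

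Take distinct $x,x'$ in one piece, and let

$$J=\mathbb E\big[(\psi(e_x)-\psi(e_{x'}))(e_x-e_{x'})\big].$$

The integrand is nonnegative. It equals $(\alpha+\langle Z,w\rangle)^2$ when both errors lie in $[-1,1]$. Also,

$$\Pr\big[\,|\alpha+\langle Z,w\rangle|\le\|w\|/2\,\big]\le1/\sqrt{2\pi}<2/5 .$$

Hence $J\ge(\frac45-\frac25)\|w\|^2/4=\|w\|^2/10$.

On the other hand, $\psi$ is 1-Lipschitz and both keys are plausible, so

$$J=\alpha\,\mathbb E[\psi(e_x)-\psi(e_{x'})]+\big\langle w,\ \mathbb E[Z\psi(e_x)]-\mathbb E[Z\psi(e_{x'})]\big\rangle\le\eta(\eta+\|w\|)+2\eta\|w\| .$$

The two bounds give $\|w\|\le31\eta$, and so $\|x-x'\|\le44\eta\kappa$. Each piece lies in a ball of that radius. The total volume fraction is at most $(88\eta\kappa)^d\le\nu$. ∎

**Theorem 1 (Lower bound).** Let $0<p\le1/100$. Every $(\varepsilon,T,p)$-accurate $B$-bit sketch of $n$ keys satisfies

$$B\ \ge\ \lceil(1-50p)n\rceil\cdot d\cdot\log_2\frac{c\,p\,\min\{T^{1/4},\sqrt d\}}{\varepsilon\sqrt d}.$$

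It suffices that the accuracy guarantee hold against Algorithm 1, on average over independent uniform keys.

*Proof.* We may assume $T\le d^2$. Draw the keys independently and uniformly from $\mathbb B$, and draw the seed. For each $i$, run Algorithm 1 on key $i$ with fresh randomness. These are $n$ separate interactions with the same stored code, each of length $T$.

*Most keys are plausible.* Fix $i$. By Lemma 2(a), there is a deterministic time $t=t_i<T$ with $\mathbb E\|m_t\|^2\le3/\sqrt T$, where the expectation now includes the keys and the seed. Thus $\Pr[\|m_t\|>\eta]\le3p$.

By Lemma 2(b), $\Pr[\|y_t\|>R]\le p$. Together with accuracy, this gives

$$\Pr\big[\,|A(y_t)-\langle y_t,x_i\rangle|>\kappa\,\big]\le2p .$$

Given the keys, the seed and $\mu_t$, the conditional probability of this event therefore exceeds $1/10$ with probability at most $20p$.

Write $\mu^{(i)}$ for the anchor at time $t_i$. By (2), the key $x_i$ is plausible for $(M,\rho,i,\mu^{(i)},v_{t_i})$ with probability at least $1-23p$. Let $n'=\lceil(1-50p)n\rceil\ge n/2$, and let $\mathcal E$ be the event that at least $n'$ keys are plausible. Markov's inequality gives

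$$P(\mathcal E)\ge1/2,$$

where $P$ is the joint law of the keys, the seed and the anchors $\mu^{(1)},\dots,\mu^{(n)}$.

*Independent anchors make this unlikely.* Let $Q$ be the law in which the anchors are replaced by independent samples from $\mathcal N(0,t_ihI_d)$. Under $Q$, the keys are independent of the seed and the anchors. Take a union bound over all strings $M$ and all sets of $n'$ indices. Lemma 3 gives

$$Q(\mathcal E)\le2^B\,2^n\,\nu^{n'} .$$

*The two laws are close.* The runs are independent given the keys and the seed. Lemma 2(c) therefore gives $\mathrm{KL}(P\|Q)\le8n\sqrt T\le8nd$. By data processing,

$$\mathrm{KL}(P\|Q)\ge P(\mathcal E)\ln\frac1{Q(\mathcal E)}-\ln2 .$$

Hence $\log_2(1/Q(\mathcal E))\le26nd$, and

$$B\ge n'\log_2(1/\nu)-27nd\ge n'\big(\log_2(1/\nu)-54d\big).$$

This is the claimed bound. ∎

### 3.4 The Quantizer and Main Theorem

The matching quantizer uses subtractive dither and two noise terms. One is fixed by the seed and makes the error vector strongly log-concave. The other is fresh for each query and limits what an answer reveals about that vector.

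> **Algorithm 2 (Quantizer for $T$ queries, with integer parameter $b\ge0$)**
>
> Set $\Delta=2^{-b}/\sqrt d$. The seed consists of independent vectors $U\sim\mathrm{Unif}[-\frac12,\frac12]^d$ and $G\sim\gamma$.
>
> **Procedure** Encode$(x)$: store $z=\mathrm{round}(x/\Delta+U)\in\mathbb Z^d$.
>
> **Procedure** Score$(z,q)$: set $\hat x=\Delta(z-U+G)$, draw a fresh $g\sim\mathcal N(0,1)$, and return $\langle q,\hat x\rangle+2\Delta T^{1/4}g$.

The analysis follows the Gaussian noise argument of Russo and Zou [27] and Wang, Lei and Fienberg [30]. We need the following form of it.

**Lemma 4.** Let $e$ be a centered, $\sigma$-strongly log-concave vector. An adversary, whose own randomness is independent of $e$, adaptively chooses $q_1,\dots,q_T\in\mathbb B$ and observes

$$\beta_t=\langle q_t,e\rangle+\sigma T^{1/4}g_t ,$$

where the $g_t$ are fresh standard Gaussians. Then $\|\beta_t\|_{L^\lambda}\le C\lambda\,\sigma T^{1/4}$ for all $t\le T$ and $\lambda\ge2$.

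**Theorem 2 (Main theorem).** For all integers $d,B,T\ge1$,

$$\varepsilon^*(d,B,T)=\Theta\left(2^{-B/d}\cdot\min\left\{1,\ \frac{T^{1/4}}{\sqrt{\min\{B,d\}}}\right\}\right),$$

with absolute implied constants. The upper bound also holds for the root mean square error of each answer. For $B\ge4d$, it is attained with $O(d)$ arithmetic operations per encoding and per answer.

Lemma 4 and Theorem 2 are proved in Appendix B. At $T=1$, the theorem recovers the non-adaptive trade-off [2]. At $T\ge d^2$, it says that no sketch improves on a deterministic net by more than a constant factor in error. In between, whenever at least one bit per coordinate is needed, the optimal bit-width is

$$\log_2\frac1{\varepsilon\sqrt d}+\frac14\log_2T\pm O(1).$$

## 4 KV Cache Quantization with Adaptive Queries

We now pass from scores to attention outputs. Let the keys $k_i$ and the values $w_i$ lie in $\mathbb B$, and absorb the softmax temperature into queries of norm at most $\Lambda$. The quantity to approximate is

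$$\mathrm{Att}(q)=\frac{\sum_ie^{\langle q,k_i\rangle}w_i}{\sum_ie^{\langle q,k_i\rangle}} .$$

A cache has *error $\varepsilon$* if each of $T$ adaptive queries is answered with root mean square Euclidean error at most $\varepsilon$. We count only the memory for keys. Rounding the values to distance $\varepsilon$ adds at most $\varepsilon$ to the error, whatever the queries are.

**Theorem 3.** Let $n\ge2$ and $T\le d^2$, and suppose that

$$b^*:=\log_2\frac{T^{1/4}}{\varepsilon\sqrt d}\ge2 .$$

- (a) For $\Lambda\ge1$, a cache of $n$ tokens achieves error $\varepsilon$ with $b^*+\log_2(\Lambda\log_2n)+O(1)$ bits per key coordinate. The tokens may arrive online, and their keys and values may also depend on earlier answers.
- (b) Let $\Lambda\ge6+6\ln(n/\varepsilon)$ and $d>C\log n$. Every joint encoding of $n$ keys that has a stateless decoder and error $\varepsilon$ uses at least
$$(n-1)\,(d-C\log n)\,(b^*-C\log b^*)$$
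bits. This holds even when the values are fixed and known.

*Proof.* (a) Run Algorithm 2 with an independent seed for each key, and scale the queries by $1/\Lambda$. When a key arrives, it is independent of its own seed. For the analysis of that key, we may therefore give all other seeds and noises to the adversary.

Appendix B shows that Lemma 4 applies with $\sigma=2\Delta$, and that the code takes $b+4$ bits per coordinate. Take $\lambda=2+\ln n$. For each query, the largest of the $n$ score errors has $L^2$ norm at most

$$n^{1/\lambda}\cdot C\lambda\Lambda\Delta T^{1/4}=O\big(\Lambda\Delta T^{1/4}\log n\big).$$

Changing every score by at most $\delta$ changes the softmax weights by at most $2\delta$ in $\ell_1$. The stated bit-width therefore suffices.

(b) Choose unit vectors $a_1,\dots,a_{n-1}$ in dimension $\ell=O(\log n)$ with pairwise inner products at most $1/2$. Let $x_1,\dots,x_{n-1}$ lie in the unit ball of dimension $d'=d-\ell-1$. For $i<n$, give token $i$ the key $(a_i,1,x_i)/\sqrt3$, and give all these tokens the same unit value. Token $n$ has key and value zero.

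To estimate $\langle q,x_i\rangle$, submit the query $\sqrt3\,(La_i,-L,q)$ with $L=2+2\ln(n/\varepsilon)$. Its norm is at most $3L\le\Lambda$. Token $i$ has score $\langle q,x_i\rangle$ and token $n$ has score $0$. The other tokens have total exponential weight at most $ne^{1-L/2}\le\varepsilon$.

The output in the direction of the common value is thus within $\varepsilon$ of $1/(1+e^{-\langle q,x_i\rangle})$. The logistic function has slope at least $0.19$ on $[-1,1]$. Clipping and inverting it estimates $\langle q,x_i\rangle$ with root mean square error at most $11\varepsilon$.

By Chebyshev's inequality, we obtain an $(11\varepsilon/\sqrt p,\,T,\,p)$-accurate sketch of $n-1$ keys in dimension $d'$. Apply Theorem 1 with $p=1/(100b^*)$, and note that $\min\{1,T^{1/4}/\sqrt{d'}\}\ge T^{1/4}/\sqrt d$. ∎

Part (a) relies on separate seeds. If one key were stored many times under a shared seed, the adversary could average away the fresh noise. Against efficient adversaries, the seeds can be derived from the token index by a pseudorandom function.

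### 4.1 Decoders That Dequantize and Multiply

PolarQuant and the other quantizers of Section 1 answer with $\langle q,\hat x\rangle$, where $\hat x$ depends only on the code and the seed. For such decoders the error grows as $\sqrt T$, and the advantage over a net is gone after $d$ queries.

**Proposition 1.** Every $(\varepsilon,T,1/100)$-accurate sketch of one key with such a decoder has

$$\varepsilon\ge c\,2^{-B/d}\sqrt{\min\{T,d\}/d}.$$

*Proof.* The case $T=1$ follows from Theorem 2. Let $T\ge2$ and let $x$ be uniform in $\mathbb B$. By comparing volumes, $e=\hat x-x$ has norm at least $2^{-B/d}/2$ with probability at least $1/2$.

Query an orthonormal basis of a uniformly random subspace of dimension $j=\min\{T-1,d\}$. This reveals the projection $e'$ of $e$ on that subspace. The ratio $\|e'\|^2/\|e\|^2$ has mean $j/d$ and second moment at most $3(j/d)^2$. By the Paley–Zygmund inequality, it is at least $j/(2d)$ with probability at least $1/12$.

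The final query $e'/\|e'\|$ has error $\|e'\|$. This is at least the claimed bound with probability at least $1/24$. ∎

### 4.2 Threshold Answers and Robust Hashing

Returning only a yes-or-no answer does not avoid the attack.

**Corollary 1.** There is an absolute $\delta>0$ with the following property. Suppose that a $B$-bit sketch of a string in $\{0,1\}^N$ has a stateless decoder that distinguishes Hamming distance at most $(\frac12-\delta)N$ from distance at least $(\frac12+\delta)N$. Suppose also that it answers all of $T$ adaptive queries correctly with probability at least $99/100$, where either answer is allowed inside the gap. Then $B\ge c\min\{N,\sqrt T\}$.

*Proof.* Since $B\ge1$, we may assume that $N$ and $T$ are large. For $x,q\in\mathbb B$ and $s\in[-1,1]$, the unit vectors

$$X=\tfrac1{\sqrt2}\big(x,\,1,\,\sqrt{1-\|x\|^2},\,0\big),\qquad Y=\tfrac1{\sqrt2}\big(q,\,-s,\,0,\,\sqrt{2-\|q\|^2-s^2}\big)$$

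have inner product $(\langle q,x\rangle-s)/2$.

Take $d=\lfloor c\delta^2N\rfloor$, and map each unit vector to its signs against $N$ random hyperplanes. The sets of hyperplanes that separate two given vectors form a class of VC dimension $O(d)$. With high probability, every normalized Hamming distance is therefore within $\delta$ of the corresponding angle divided by $\pi$. Fix such hyperplanes.

A sketch of the signs of $X$ now decides the sign of $\langle q,x\rangle-s$ whenever its magnitude is at least $4\pi\delta$. Binary search over $s$ estimates $\langle q,x\rangle$ within $14\delta$, using $K=O(\log(1/\delta))$ calls and no state between estimates. Hence $\varepsilon^*(d,B,\lfloor T/K\rfloor)\le14\delta$. For a small enough absolute $\delta$, Theorem 2 forces $B>\min\{d,\sqrt{\lfloor T/K\rfloor}\}$. ∎

For non-adaptive queries, $O(\log(2T))$ bits suffice [20]. Our attack runs in polynomial time and uses only the answers. It therefore rules out robust property-preserving hash functions, in the sense of Boyle, LaVigne and Vaikuntanathan [5], with digests of $o(N)$ bits for this predicate.

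## 5 Conclusion

We determined the optimal inner product error of a quantized vector under adaptive queries. Randomization gains a factor of $\sqrt d/T^{1/4}$ over a deterministic net, up to $T=d^2$. No choice of transform, codebook or secret randomness gains more, and dithered rounding with noisy answers attains this factor.

These are worst-case statements. They do not assert that trained models produce such queries, and our constants are too large to prescribe a bit-width at $d=128$. The lower bound also requires a stateless decoder. Mechanisms that learn from past queries, such as private multiplicative weights [15], fall outside the model. The optimal trade-off for caches that may be rewritten after each read is not settled here.

## A Proof of Lemma 1

We rewrite the sum using new increments. The early ones are exactly Gaussian with shifted means, and the last $k=\lceil\sqrt t\,\rceil\le t$ absorb the difference.

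For $s<t-k$, apply Fact 2 conditionally on the past. This gives a conditionally standard Gaussian vector $\zeta_s$ with $\mathbb E[\|\xi_s-\zeta_s\|^2\mid\text{past}]\le2$. Generate $\zeta_s$ from the past, $\xi_s$ and fresh randomness, and add it to the filtration. This does not change the conditional laws of the later $\xi$'s.

The vectors $D_s=\xi_s-\zeta_s-m_s$ are martingale differences with $\mathbb E\|D_s\|^2\le2$. Hence

$$w=\frac1k\sum_{s<t-k}D_s\qquad\text{satisfies}\qquad\mathbb E\|w\|^2\le\frac{2t}{k^2}\le2 .$$

Define $\chi_s=\zeta_s+m_s$ for $s<t-k$, and $\chi_s=\xi_s+w$ for $t-k\le s<t$. This sequence is adapted, and $\sum_s\chi_s=\sum_s\xi_s$.

For $s<t-k$, the conditional relative entropy of $\chi_s$ is $\|m_s\|^2/2$. For $s\ge t-k$, the vector $w$ is already known, so conditionally on the past

$$\mathrm{KL}(\xi_s+w\,\|\,\gamma)=\mathrm{KL}(\xi_s\,\|\,\gamma)+\langle w,m_s\rangle+\tfrac12\|w\|^2\le1+\tfrac12\|m_s\|^2+\|w\|^2 .$$

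The chain rule and convexity of relative entropy give

$$\mathrm{KL}\big((\chi_s)_{s<t}\,\big\|\,\gamma^{\otimes t}\big)\le\tfrac12\,\mathbb E\sum_{s<t}\|m_s\|^2+3k .$$

Taking the normalized sum maps $\gamma^{\otimes t}$ to $\gamma$ and cannot increase relative entropy. Since $k\le2\sqrt t$, the lemma follows. ∎

## B Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Fix the adversary's randomness and write $\tau=\sigma T^{1/4}\ge\sigma$. If $e$ has density $\exp(-V)$, its posterior density after $t$ answers is proportional to

$$\exp\Big(-V(e)-\sum_{s\le t}\frac{(\beta_s-\langle q_s,e\rangle)^2}{2\tau^2}\Big).$$

This is again $\sigma$-strongly log-concave. Let $\bar e_t$ be its mean. Then $(\bar e_t)$ is a martingale with $\bar e_0=0$.

Condition on the first $t-1$ answers. By Fact 3, the variable $\beta_t-\langle q_t,\bar e_{t-1}\rangle$ is centered and sub-Gaussian with variance proxy $\sigma^2+\tau^2\le2\tau^2$. Its $L^\lambda$ norm is therefore at most $C\sqrt\lambda\,\tau$.

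As a function of $\beta_t$, the mean $\bar e_t$ has derivative $\Sigma_tq_t/\tau^2$, where $\Sigma_t\preceq\sigma^2I$ is the posterior covariance. This function is thus $(\sigma^2/\tau^2)$-Lipschitz. Let $\beta_t'$ be a conditionally independent copy of $\beta_t$. Jensen's inequality gives

$$\|\bar e_t-\bar e_{t-1}\|_{L^\lambda}\le\frac{\sigma^2}{\tau^2}\,\|\beta_t-\beta_t'\|_{L^\lambda}\le C\sqrt\lambda\,\frac{\sigma^2}\tau .$$

By Fact 4, $\|\bar e_{t-1}\|_{L^\lambda}\le C\lambda\sqrt T\,\sigma^2/\tau=C\lambda\tau$. Since $\|q_t\|\le1$, we conclude that $\|\beta_t\|_{L^\lambda}\le C\lambda\tau$. ∎

**Proof of Theorem 2.**

*Lower bound.* Theorem 1 with $n=1$ and $p=1/100$ gives

$$\varepsilon^*(d,B,T)\ge c\,2^{-B/d}\min\{1,\,T^{1/4}/\sqrt d\}.$$

This is the claim for $B\ge d$. For $B<d$, restrict keys and queries to a subspace of dimension $B$, and apply the same bound there.

For the upper bounds, it suffices to bound the root mean square error. Chebyshev's inequality then loses a factor of $10$.

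*Upper bound for $B\ge4d$.* Use Algorithm 2 with $b=\lfloor B/d\rfloor-4$. We have

$$\|z\|_1\le\sqrt d/\Delta+d=d(2^b+1).$$

For each coordinate, store its sign, the $b$ low bits of $|z_j|$, and $\lfloor|z_j|/2^b\rfloor$ in unary with a terminating bit. This always fits in $(b+4)d\le B$ bits.

For every $x$, the vector $\Delta(z-U)-x$ is uniform on $[-\Delta/2,\Delta/2]^d$, by the basic property of subtractive dither [23]. So $e=\hat x-x$ has independent centered coordinates. Each is distributed as $u+\Delta g$, with $u$ uniform on $[-\Delta/2,\Delta/2]$ and $g$ standard Gaussian. Its density $f$ satisfies

$$-(\ln f)''(y)=\frac1{\Delta^2}-\frac{\mathrm{Var}(u\mid u+\Delta g=y)}{\Delta^4}\ge\frac3{4\Delta^2}.$$

Thus Lemma 4 applies with $\sigma=2\Delta$, and its variables $\beta_t$ are exactly the errors of the answers. Their root mean square is $O(2^{-B/d}\,T^{1/4}/\sqrt d)$.

If $T>d^2$, return $\langle q,\Delta(z-U)\rangle$ instead. Its error is always at most $\Delta\sqrt d/2=O(2^{-B/d})$.

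*Upper bound for $B<4d$.* Here $2^{-B/d}>1/16$, so it suffices to achieve error $O(\min\{1,T^{1/4}/\sqrt B\})$. If $T^{1/4}\ge\sqrt B$, always answer $0$.

Otherwise $B\ge2$, and we use the sign sketch of [32] with $m=\lfloor B/2\rfloor$ rows. The seed is a standard Gaussian matrix $S\in\mathbb R^{m\times d}$. Store $\mathrm{sign}(Sx)$ and an $m$-bit number $s\in[0,\|x\|]$ within $2^{-m}$ of $\|x\|$. Put

$$\hat x=\frac{s\sqrt{\pi/2}}m\,S^\top\mathrm{sign}(Sx),\qquad\sigma^2=\frac\pi{2m},$$

and answer $\langle q,\hat x\rangle+\sigma T^{1/4}g$ with a fresh standard Gaussian $g$.

If $s=0$, then $\|x\|\le2^{-m}$ and the bound is immediate. Otherwise, let $u=x/\|x\|$ and condition on $Su$. The restriction of $S$ to $u^\perp$ is still standard Gaussian, so

$$\hat x-x=\alpha u+e,\qquad\alpha=\frac{s\sqrt{\pi/2}}m\|Su\|_1-\|x\|,\qquad e\sim\mathcal N(0,\,s^2\sigma^2I_{u^\perp}).$$

We have $\mathbb E\alpha^2\le(\pi/2-1)/m+4^{-m}\le1/m$, and the term $\alpha u$ changes any answer by at most $|\alpha|$. Reveal $Su$ to the adversary and apply Lemma 4 to $e$ in $u^\perp$. The root mean square error of each answer is $O(T^{1/4}/\sqrt m)=O(T^{1/4}/\sqrt B)$. ∎
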